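# Worst-case Speedup for Fermionic Product Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product formulas simulate densely interacting systems much faster on typical input states than their worst-case bounds suggest. We show that, for fermions, such a speedup can hold for all inputs. Every parity-preserving Hamiltonian of fixed degree $k$ on $n$ Majorana modes can be simulated for time $t$, to error $\epsilon$ in the spectral norm, with $n^k\Lambda t\,(n\Lambda t/\epsilon)^{o(1)}$ gates. Here $\Lambda\ge 1/t$ is an upper bound on the norm of the operator-valued Fock matrix, a basis-independent quantity that can be polynomially smaller than the local 1-norm. The circuit is a Suzuki formula in a random orbital basis and a random order. For the SYK model of even degree $k$, this lowers the worst-case gate count from $n^{k+1/2+o(1)}$ to $n^{k+o(1)}$ per unit time. We prove a matching lower bound $\Omega(n^k/\log n)$ for arbitrary circuits, at small constant error and for most evolution times. For qubits, in contrast, an example shows that Suzuki formulas can need the extra $\sqrt n$, although thermal inputs of all-to-all random models at constant temperature avoid it. The main tool is a deterministic Bernstein inequality for commutators of fixed-degree fermionic operators.

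## I. Introduction

Interacting fermions are a principal target of quantum simulation. In a molecular orbital basis, or in the Sachdev-Ye-Kitaev (SYK) model, a Hamiltonian of degree $k$ has $\Gamma=\Theta(n^k)$ terms. A product formula exponentiates these terms one at a time and repeats the sweep $r$ times. Its cost is decided by how large $r$ must be.

The commutator analysis of Childs, Su, Tran, Wiebe and Zhu [1] gives $r\approx\|H\|_{(local),1}\,t$ at high orders, where the local 1-norm adds the strengths of all terms touching one site. Chen and Brandão [2] showed that, for qubit Hamiltonians and *typical* inputs, the strengths can instead be added in quadrature. With the SYK normalization, this replaces $n^{(k-1)/2}$ by a constant.

The states one wants to evolve, however, are often correlated with the Hamiltonian, as its ground state is. To cover all inputs, Ref. [2] assumes Gaussian couplings and pays an extra factor $\sqrt n$. The same factor appears in the best known bound for the fermionic SYK model, due to Chen, Helsen and Ozols [3]. For non-random fermionic Hamiltonians, even the typical-input bound of [2] contains a global norm. Bounds in terms of spectral norms of the coefficients are known when the interaction is of density-density form [4].

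Ref. [2] leaves open whether the factor $\sqrt n$ is necessary. It also conjectures that a random Hamiltonian needs $\tilde\Omega(n^kt)$ gates, and gives a counting argument at constant time with one step missing.

In this work, we identify a single energy scale that controls the worst-case Trotter error of every fermionic Hamiltonian of fixed degree. For the SYK model it is a constant. The worst inputs then cost the same as typical ones, up to $n^{o(1)}$, and we prove that this cost is optimal in $n$.

### A. Summary of Results

Let $\psi_1,\dots,\psi_n$ be Majorana operators, $\{\psi_i,\psi_j\}=2\delta_{ij}$, acting on $n/2$ qubits. For a set $I=\{i_1<\dots<i_q\}$ of even size, put $\psi_I=\mathrm i^{q/2}\psi_{i_1}\cdots\psi_{i_q}$. A *fermionic Hamiltonian of degree $k$* is
$$H=\sum_{|I|\in\{2,4,\dots,k\}}h_I\psi_I,\qquad h_I\in\mathbb R .$$
We take $n\ge 2k$. We write $S_\ell$ for the Lie-Trotter formula ($\ell=1$) or the Suzuki formula of even order $\ell$ [5].

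One step of $S_\ell$ has $O(n^k)$ exponentials. Each costs $O(\log n)$ two-qubit gates in the Bravyi-Kitaev encoding [6]. Constants $C,c$ may change from line to line and depend only on the parameters that a statement declares fixed.

#### 1. Non-random Hamiltonians

For an even operator $X$, define its *Fock matrix* and *Fock norm* by
$$F(X)_{ij}:=\tfrac14\{\psi_i,[X,\psi_j]\},\qquad \|X\|_{\rm Fock}:=\Big\|\sum_{i,j}|i\rangle\langle j|\otimes F(X)_{ij}\Big\| .$$
Up to normalization, the expectation of $F(H)$ in a state is the mean-field matrix of Hartree-Fock-Bogoliubov theory. The Fock norm is invariant under orbital rotations $\psi_i\mapsto\sum_jO_{ji}\psi_j$ with $O\in SO(n)$. In every orbital basis,
$$\max_i\Big(\sum_{I\ni i}h_I^2\Big)^{1/2}\ \le\ \|H\|_{\rm Fock}\ \le\ (k-1)\max_i\sum_{I\ni i}|h_I| . \tag{1.1}$$
The two maxima are the local 2-norm and the local 1-norm.

**Theorem I.1 (Trotter error for all inputs).** *Fix an even $k$, an order $\ell$, and $\eta>0$. Let $H$ be a fermionic Hamiltonian of degree $k$ with $\|H\|_{\rm Fock}\le\Lambda$. Expand $H$ in a Haar-random orbital basis and put its terms in a uniformly random order. With probability at least $1-1/n$, for all $t\ge1/\Lambda$ and $\epsilon\in(0,1)$,*
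$$r\ \ge\ C\,n^{\eta}\,\Lambda t\Big(\frac{n\Lambda t}{\epsilon}\Big)^{1/\ell}\quad\text{ensures}\quad \big\|e^{\mathrm iHt}-S_\ell(t/r)^r\big\|\le\epsilon . \tag{1.2}$$

The change of basis costs $O(n^2)$ exponentials, once at each end of the circuit. Taking $\ell$ large and $\eta$ small gives the gate count
$$G=n^k\Lambda t\,(n\Lambda t/\epsilon)^{o(1)} .$$
Shorter times are covered by taking $\Lambda=1/t$. The random choices are made once, and the resulting circuit works for every input. The rotation generally fills in all monomials, so the theorem is aimed at dense Hamiltonians.

The reason the Fock norm appears is the following inequality.

**Theorem I.2 (Bernstein inequality for fermions).** *Fix $k$, $d$ and $\eta>0$. If $X$ is an even Majorana polynomial of degree at most $k$, and $O$ is any Majorana polynomial of degree at most $d$, then*
$$\|[X,O]\|\le C\,n^\eta\,\|X\|_{\rm Fock}\,\|O\| .$$

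For spins, an inequality of this form with the local 1-norm is due to Kuwahara [7]. For the SYK model, operator growth and nested commutators have been bounded at infinite temperature [8] and in annealed thermal averages [9]. Theorem I.2 holds in the spectral norm, involves no randomness, and allows $O$ to depend on $X$.

#### 2. Random Hamiltonians

With random couplings, neither the rotation nor the random order is needed.

**Theorem I.3 (SYK models, all inputs).** *Fix an even $k$, an order $\ell$, and $\eta>0$. Let $H=\sum_Ib_Ig_I\psi_I$ have degree $k$, with independent standard Gaussians $g_I$ and real numbers $|b_I|\le n^{-(|I|-1)/2}$. Order the terms in any way that does not depend on the $g_I$. With probability at least $1-1/n$, (1.2) holds with $\Lambda=1$ for all $t\ge1$ and $\epsilon\in(0,1)$.*

At first order, this gives $n^{k+1+o(1)}t^2/\epsilon$ gates, compared with $\tilde O(n^{k+5/2}t^2/\epsilon)$ in [3]. Table I compares the higher-order bounds.

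| Method | Dense fermionic $H$ | SYK | Inputs |
|---|---|---|---|
| qDRIFT [10] | $\Vert H\Vert_{(global),1}^2t^2/\epsilon$ | $n^{k+1}t^2/\epsilon$ | all |
| Qubitization [11] | $n^k\Vert H\Vert_{(global),1}t$ | $n^{(3k+1)/2}t$ | all |
| Suzuki [1] | $n^k\Vert H\Vert_{(local),1}t$ | $n^{(3k-1)/2}t$ | all |
| Suzuki, Gaussian couplings [2, 3] | | $n^{k+1/2}t$ | all |
| Suzuki, Gaussian couplings [2, 3] | | $n^kt$ | independent of $H$ |
| **This work** | $n^k\Vert H\Vert_{\rm Fock}t$ | $n^kt$ | all |

*Table I. Gate counts for even $k$, with logarithms and vanishing exponents dropped. Here $\Vert H\Vert_{(global),1}=\sum_I|h_I|$.*

The next result applies to both fermions and qubits. The *all-to-all random model* is
$$H=\sigma\sum_{\gamma=1}^\Gamma g_\gamma P_\gamma,\qquad\sigma=n^{-(k-1)/2}, \tag{1.3}$$
with independent standard Gaussians $g_\gamma$. The $P_\gamma$ run either over all $\psi_I$ with $|I|=k$ even, in a fixed qubit encoding, or over all weight-$k$ Pauli strings on $n$ qubits.

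Write $\bar{\mathrm{Tr}}$ for the normalized trace and $\|\cdot\|_{\bar2}$ for the associated 2-norm. A circuit $V$ with ancillas *$\epsilon$-approximates* a unitary $U$ if $\|\langle0|V|0\rangle-U\|_{\bar2}\le\epsilon$. This only asks for accuracy on average inputs.

**Theorem I.4 (Circuit lower bound).** *Fix $k\ge2$ and $\delta>0$. There is $c\in(0,1)$ such that, for large $n$ and each $\epsilon\in(0,c^2)$, the following holds with probability at least $1-\delta$ over the model (1.3). Every circuit of two-qubit gates, with any number of ancillas, that $\epsilon$-approximates $e^{\mathrm iHt}$ has at least*
$$c\,n^k/\ln(n/\epsilon)$$
*gates. This holds for all $t\in[\epsilon/c,c]$, and for all $t$ in every unit interval outside a subset of measure at most $2\epsilon/c^2$.*

For fixed small $\epsilon$, and for those of the above times with $t\le n^{o(1)}$, the gate complexity of SYK evolution is therefore $n^{k\pm o(1)}$. This proves the constant-time lower bound proposed in [2]. The SYK model has constant Fock norm, so the exponent $k$ in our general gate count is also optimal.

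The faster SYK algorithm of [12] uses pseudorandom couplings and is outside the scope of this bound. Related lower bounds concern low-energy SYK states [13] and specially chosen time-dependent Hamiltonians [14].

Fermionic statistics are essential in Theorem I.3.

**Proposition I.5 (Qubits can need $\sqrt n$ steps).** *Fix $\ell$. Consider $H=n^{-1/2}\sum_{j=1}^ng_jZ_0Z_j+g_0X_0$, with independent standard Gaussians and the $X_0$ term last. For large $n$, with probability at least $0.8$,*
$$\|e^{\mathrm iH}-S_\ell(1/r)^r\|\ge0.02\qquad\text{for all } 1\le r\le c\sqrt n .$$

This ensemble has constant local 2-norm, so the factor $\sqrt n$ cannot be removed from the general qubit theorem of [2]. Thermal inputs behave better, despite their correlation with the couplings.

**Theorem I.6 (Thermal inputs).** *Fix $k$ and $\ell$. Take the model (1.3), with its terms in any order that does not depend on the couplings. Let $\rho=e^{-\beta H}/\mathrm{Tr}\,e^{-\beta H}$ and $B=1+\beta$. For $\beta\ge0$, $t\ge1$ and $\epsilon\in(0,1)$,*
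$$r\ge C\,Bt\,(nBt/\epsilon)^{1/\ell}\quad\text{ensures}\quad\mathbb E\,\big\|\big(e^{\mathrm iHt}-S_\ell(t/r)^r\big)\rho^{1/2}\big\|_2^2\le\epsilon^2 .$$

The Hilbert-Schmidt norm here equals the error on any purification of $\rho$, such as the thermofield double.

### B. Proof ingredients

#### 1. A self-improving estimate

Let $K$ be the largest factor by which $[H,\cdot]$ can enlarge an operator $\sum_iY_i\otimes\psi_i$ with matrix coefficients. Heisenberg evolution preserves norms, and this forces the $m$-fold commutator to have size at least about $K^m$.

On the other hand, the $m$-fold commutator is bounded by a sum of tree diagrams with $m$ vertices. Any vertex can be removed at cost $K$. The vertices along a path form a product of Fock matrices, so they cost only $\|H\|_{\rm Fock}$ each, with a single overall loss of $\sqrt n$. A large enough tree contains a path of any prescribed length $p$. Hence
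$$K^m\lesssim\sqrt n\,K^{m-p}\|H\|_{\rm Fock}^p,\qquad\text{and so}\qquad K\lesssim n^{1/(2p)}\|H\|_{\rm Fock}.$$

#### 2. The ordering as a Fourier variable

The Trotter error is a sum of nested commutators whose indices must respect the order of the terms. We remove these constraints with the Dirichlet kernel, as in the classical treatment of triangular truncation. What remains are commutators of the modulated Hamiltonians $\sum_\gamma e^{\mathrm i\theta\gamma}H_\gamma$.

In a random order, a device used for product formulas in [15], each modulated Hamiltonian is a multiple of $H$ plus noise. In a random basis, this noise is dominated by an SYK Hamiltonian. Its Fock norm is controlled by an inequality of Haagerup and Thorbjørnsen [16]. Cai, Zhan and Zlokapa [17] proved a related random Jacobian estimate for the quartic SYK model, and we claim no novelty for this step.

### C. Discussion

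Our results are asymptotic: the constants in Theorem I.2 grow quickly as $\eta\to0$. We take the bound $\Lambda$ as given and do not claim that the Fock norm is easy to compute. It would be interesting to remove the factor $n^\eta$, or to replace the Fock norm by $\sup_{|v|=1}\|[H,\sum_iv_i\psi_i]\|$.

We do not prove the linear growth in $t$ conjectured in [2]. Proposition I.5 concerns Suzuki formulas only, so the worst-case gate complexity of the qubit model (1.3) also remains open.

## II. Preliminary: Decoupling, Diagrams, and Random Matrices

### A. Majorana polynomials

Write $\psi(v)=\sum_iv_i\psi_i$, and let $\wedge$ denote the antisymmetrized product. Thus $\psi_{j_1}\wedge\dots\wedge\psi_{j_d}$ is the ordinary product if the indices are distinct, and zero otherwise. For a tensor $A$ whose entries are matrices of a common, possibly rectangular, size, define
$$A^\wedge=\sum_{j}A_{j_1\dots j_d}\otimes\psi_{j_1}\wedge\dots\wedge\psi_{j_d},\qquad A^\otimes=\sum_jA_{j_1\dots j_d}\otimes\psi_{j_1}\otimes\dots\otimes\psi_{j_d}.$$

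A homogeneous polynomial of even degree $q$ equals $T^\wedge$ for an antisymmetric scalar tensor $T$. The anticommutation relations give
$$[T^\wedge,\psi_i]=-2q\sum_jT_{ij_2\dots j_q}\,\psi_{j_2}\wedge\dots\wedge\psi_{j_q}, \tag{2.1}$$
$$F(T^\wedge)_{ii'}=q(q-1)\sum_jT_{ii'j_3\dots j_q}\,\psi_{j_3}\wedge\dots\wedge\psi_{j_q}. \tag{2.2}$$

In particular, $F(X^\dagger)=F(X)^\dagger$. Also, $F(H)_{ii}=0$, and for $i\ne j$ the entry $F(H)_{ij}$ is the sum of $h_I\psi_{I\setminus\{i,j\}}$ over $I\ni i,j$, with phases. Therefore
$$\sum_{I\ni i}(|I|-1)h_I^2=\bar{\mathrm{Tr}}\sum_jF(H)_{ij}F(H)_{ij}^\dagger\le\|H\|_{\rm Fock}^2 .$$
This is the first inequality in (1.1). The second follows by bounding the norm of a Hermitian block matrix by its largest row sum of block norms.

We also need the following bound for traceless even $X$:
$$\|X\|\le\frac n2\max_i\|[X,\psi_i]\|. \tag{2.3}$$
To see this, note that the commuting contractions $X\mapsto(X+\psi_iX\psi_i)/2$ delete the monomials containing $i$. Each moves $X$ by $\|[X,\psi_i]\|/2$, and together they send $X$ to zero.

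**Fact II.1 (Second quantization; see, e.g., [18]).** *For a real linear contraction $R$, the linear map*
$$\mathcal Q_R:\ \psi(v_1)\wedge\dots\wedge\psi(v_d)\mapsto\psi(Rv_1)\wedge\dots\wedge\psi(Rv_d)$$
*does not increase the spectral norm, even with matrix coefficients.*

Indeed, $R$ is an isometry followed by an orthogonal projection. These induce a $*$-homomorphism and a conditional expectation.

**Lemma II.2 (Decoupling).** *Let $A$ be a tensor of order $d$ with matrix entries.*

*(a) $\|A^\wedge\|\le d^{d/2}\|A^\otimes\|$.*

*(b) If $A$ is antisymmetric, then $\|A^\otimes\|\le\|A^\wedge\|$.*

*(c) If $X$ is a Majorana polynomial of degree at most $d$ with matrix coefficients, each homogeneous part of $X$ has norm at most $C_d\|X\|$.*

*Proof.* The case $d=0$ is trivial. Let $P$ be the parity operator. The operators $\chi^a_j=P^{\otimes(a-1)}\otimes\psi_j\otimes 1^{\otimes(d-a)}$ form a family of $dn$ Majoranas. Put
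$$\hat A=\sum_jA_{j_1\dots j_d}\otimes\chi^1_{j_1}\cdots\chi^d_{j_d}.$$
This is $A^\otimes$ times a fixed unitary, so $\|\hat A\|=\|A^\otimes\|$.

For (a), apply Fact II.1 to the contraction $\chi_j^a\mapsto d^{-1/2}\psi_j$. It sends $\hat A$ to $d^{-d/2}A^\wedge$.

For (b), take independent uniform signs $s_a$ and the isometry $R_s:\psi_j\mapsto d^{-1/2}\sum_as_a\chi^a_j$. By antisymmetry,
$$\mathbb E\big[s_1\cdots s_d\,\mathcal Q_{R_s}(A^\wedge)\big]=d!\,d^{-d/2}\hat A ,$$
and $d!\ge d^{d/2}$.

For (c), take $R=x\cdot\mathrm{Id}$. If $X_e$ is the part of degree $e$, then $\|\sum_ex^eX_e\|\le\|X\|$ for $x\in[-1,1]$. Recover each $X_e$ by interpolation at $d+1$ points. ∎

### B. Diagrams

Wick's theorem expands a product of two wedge monomials as a signed sum over partial matchings between their factors. Each matched pair gives a Kronecker delta, and the unmatched factors form one wedge monomial. If one monomial is even, the empty matching cancels in the commutator.

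We record such expansions by *diagrams*. A diagram is a connected multigraph with a scalar tensor at each vertex and one tensor index for each half-edge. Indices joined by an edge are identified and summed. Unjoined half-edges are *legs*, except that one may be marked as the *root*.

A diagram $D$ defines a tensor indexed by its legs. The entries are scalars, or column vectors indexed by the root. Hence $D^\wedge$ and $D^\otimes$ are defined.

**Lemma II.3 (Cutting loops).** *Choose a spanning tree of $D$, and form $D_0$ by cutting every other edge into two legs. Then $\|D^\otimes\|\le\|D_0^\otimes\|$.*

*Proof.* The involutions $\psi_j\otimes\psi_j$ commute, and every nonempty product of distinct ones is traceless. They therefore have a common $+1$ eigenvector $|\omega\rangle$. For $j\ne j'$, the operator $\psi_j\otimes\psi_{j'}$ anticommutes with $\psi_j\otimes\psi_j$. Thus
$$\langle\omega|\psi_j\otimes\psi_{j'}|\omega\rangle=\delta_{jj'} .$$
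Taking this expectation on each pair of new legs turns $D_0^\otimes$ into $D^\otimes$. ∎

### C. Two inequalities from analysis

**Fact II.4 (Landau-Kolmogorov inequality [19]).** *For Hermitian $H$, any operator $X$ with matrix coefficients, and $m\ge1$,*
$$\|[H,X]\|\le2\,\|X\|^{1-1/m}\,\|\mathrm{ad}_H^mX\|^{1/m},\qquad\mathrm{ad}_H:=[H,\cdot].$$

The scalar inequality is $\|f'\|_\infty\le\frac\pi2\|f\|_\infty^{1-1/m}\|f^{(m)}\|_\infty^{1/m}$ on $\mathbb R$. Apply it to $f(s)=\mathrm{Re}\,\langle u|e^{\mathrm iHs}Xe^{-\mathrm iHs}|w\rangle$ and maximize over unit vectors $u,w$.

**Fact II.5 (Haagerup-Thorbjørnsen inequality [16]).** *Let $Z_a$ be independent $n\times n$ matrices with independent standard Gaussian entries, and let $W_a$ be deterministic $N\times N$ matrices. With a universal constant $C$,*
$$\mathbb E\Big\|\sum_aZ_a\otimes W_a\Big\|\le C\big(\sqrt n+\sqrt{\ln N}\big)\max\Big\{\Big\|\sum_aW_a^\dagger W_a\Big\|,\Big\|\sum_aW_aW_a^\dagger\Big\|\Big\}^{1/2}.$$

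This is usually stated for complex Gaussians. The real case follows by averaging over the imaginary parts. What matters is that $\sqrt n$ and $\sqrt{\ln N}$ are added, so an exponentially large Hilbert space costs only a constant factor.

**Lemma II.6 (Fock norm of a random polynomial).** *Fix $k$. Let $\xi_I$, for $|I|\in\{2,4,\dots,k\}$, be independent centered complex random variables. Suppose that either $|\xi_I|\le n^{-(|I|-1)/2}$ for all $I$, or $\xi_I=c_Ig_I$ with constants $|c_I|\le n^{-(|I|-1)/2}$ for all $I$. Then, for $p\ge1$,*
$$\Big(\mathbb E\Big\|\sum_I\xi_I\psi_I\Big\|_{\rm Fock}^p\Big)^{1/p}\le C\sqrt p .$$

*Proof.* Separate the degrees, and separate real and imaginary parts. Then apply symmetrization, the contraction principle, the comparison of random signs with Gaussians, and the Gaussian Kahane-Khintchine inequality [20, Chs. 3, 4, 6]. These hold for any seminorm and reduce the claim to
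$$\mathbb E\Big\|\sum_{|I|=q}g_I\psi_I\Big\|_{\rm Fock}\le Cn^{(q-1)/2}.$$

Up to a constant factor, this polynomial has the law of $T^\wedge$, where $T$ is the antisymmetrization of a tensor $Z$ with independent standard Gaussian entries. The tensor $T$ is an average of $q!$ tensors, each with the law of $Z$. By (2.2), the expectation is therefore at most
$$C\,\mathbb E\Big\|\sum_{a\in[n]^{q-2}}Z_a\otimes W_a\Big\|,\qquad (Z_a)_{ij}=Z_{ija},\quad W_a=\psi_{a_1}\wedge\dots\wedge\psi_{a_{q-2}}.$$
Each $W_a$ is unitary or zero, and $N=2^{n/2}$. Fact II.5 gives the bound $C\sqrt n\cdot n^{(q-2)/2}$. ∎

## III. A Bernstein Inequality for Fermions

This section proves Theorem I.2. First let $H=T^\wedge$ be Hermitian and homogeneous of even degree $q\ge2$, with $T$ antisymmetric. Define
$$\kappa_i=\sum_jT_{ij_2\dots j_q}\,\psi_{j_2}\otimes\dots\otimes\psi_{j_q}.$$
Let $K$ be the least constant such that
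$$\Big\|\sum_iY_i\otimes\kappa_i\Big\|\le K\,\Big\|\sum_iY_i\otimes\psi_i\Big\| \tag{3.1}$$
for all matrices $Y_i$ of any common size. It is finite, because each $\|Y_j\|$ is at most $\|\sum_iY_i\otimes\psi_i\|$.

In a diagram, (3.1) is a *pruning rule*. Suppose a vertex carries $T$ and has one edge and $q-1$ legs. Delete the vertex and turn its edge into a leg. If this changes $D$ into $D'$, then
$$\|D^\otimes\|\le K\|D'^\otimes\| .$$
By antisymmetry, the position of the edge among the indices of $T$ affects only a sign.

We estimate $\mathrm{ad}_H^m\Psi$ from both sides, where
$$\Psi=\sum_i|i\rangle\otimes\psi_i,\qquad\|\Psi\|=\sqrt n .$$

### A. A lower bound from norm preservation

**Lemma III.1.** *For every $m\ge1$, we have $K^m\le2^m\|\mathrm{ad}_H^m\Psi\|$.*

*Proof.* Let $X=\sum_iY_i\otimes\psi_i$ have norm one. The tensor $A_{j_2\dots j_q}=\sum_iY_iT_{ij_2\dots j_q}$ is antisymmetric. It satisfies $A^\otimes=\sum_iY_i\otimes\kappa_i$ and, by (2.1), $A^\wedge=-[H,X]/(2q)$. Lemma II.2(b) and Fact II.4 give
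$$\Big\|\sum_iY_i\otimes\kappa_i\Big\|\le\|[H,X]\|\le2\,\|\mathrm{ad}_H^mX\|^{1/m}.$$
Now $\mathrm{ad}_H^mX=\sum_iY_i\otimes\mathrm{ad}_H^m\psi_i$ is a block row times a block column, so
$$\|\mathrm{ad}_H^mX\|\le\Big\|\sum_iY_iY_i^\dagger\Big\|^{1/2}\|\mathrm{ad}_H^m\Psi\| .$$
The operator $\sum_iY_iY_i^\dagger$ is the normalized partial trace of $XX^\dagger$, and hence has norm at most one. Take the supremum over $X$. ∎

### B. An upper bound from a long path

**Lemma III.2.** *Fix $q$ and an integer $p\ge1$, and set $m=q^p$. Then*
$$\|\mathrm{ad}_H^m\Psi\|\le C\sqrt n\,K^{m-p}\,\|H\|_{\rm Fock}^p .$$

*Proof.* By (2.1), $\mathrm{ad}_H\Psi$ is a multiple of a rooted diagram with one vertex. By Wick's theorem, each further commutator adds a vertex and joins it to at least one existing leg. Thus $\mathrm{ad}_H^m\Psi$ is a linear combination of operators $D^\wedge$, where $D$ is a rooted diagram with $m$ vertices, all carrying $T$. The number of terms and their coefficients depend only on $q$ and $m$.

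By Lemmas II.2(a) and II.3, it suffices to bound $\|D^\otimes\|$ when $D$ is a tree.

Orient the tree away from the vertex that holds the root. Every vertex has at most $q-1$ children. Since there are $q^p$ vertices, some path starting at that vertex contains $p$ vertices. Prune the other $m-p$ vertices, always choosing one with no remaining children. This costs $K^{m-p}$.

What remains is a path. Up to a sign and a permutation of tensor factors, its operator is
$$M^{(1)}M^{(2)}\cdots M^{(p)}\,\Psi,\qquad M_{ii'}=\sum_jT_{ii'j_3\dots j_q}\,\psi_{j_3}\otimes\dots\otimes\psi_{j_q}.$$
This is a product of block matrices. Each $M^{(a)}$ is a copy of $M$ whose entries act on their own tensor factors, and the entries of $\Psi$ act on one more factor. By (2.2) and Lemma II.2(b), $\|M\|\le\|H\|_{\rm Fock}$. The product therefore has norm at most $\sqrt n\,\|H\|_{\rm Fock}^p$. ∎

### C. Proof of Theorem I.2

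*Proof.* Combine the two lemmas and, if $K\neq0$, divide by $K^{m-p}$. For an integer $p\ge1/(2\eta)$, this gives
$$K\le C\,n^{1/(2p)}\|H\|_{\rm Fock}\le C\,n^\eta\|H\|_{\rm Fock}. \tag{3.2}$$

Let $O=A^\wedge$ be homogeneous of degree at most $d$, with $A$ antisymmetric. Wick's theorem writes $[H,O]$ as a bounded linear combination of operators $D^\wedge$. Each $D$ has two vertices, carrying $T$ and $A$, joined by at least one edge. Apply Lemma II.2(a), cut all edges but one, and prune the vertex $T$. This yields
$$\|[H,O]\|\le CK\|A^\otimes\|\le CK\|O\| ,$$
where the last step is Lemma II.2(b).

In general, split $O$ and $X$ into homogeneous parts, and split each part of $X$ into Hermitian and anti-Hermitian parts. The constant part of $X$ contributes nothing. Lemma II.2(c), applied to $O$ and to $F(X)$, bounds the norms of the pieces by $C\|O\|$ and $C\|X\|_{\rm Fock}$. Summing and using (3.2) proves the theorem. ∎

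## IV. Product Formulas for Fermionic Hamiltonians

Theorems I.1 and I.3 both follow from a deterministic criterion.

**Proposition IV.1.** *Fix $k$, $\ell$ and $\eta>0$. Let $H=\sum_{u=1}^LX_u$, where $L\le n^{2k}$ and each $X_u$ is a fermionic Hamiltonian of degree $k$. Suppose that*
$$X(\theta):=\sum_ue^{\mathrm i\theta u}X_u\quad\text{satisfies}\quad\sup_\theta\|X(\theta)\|_{\rm Fock}\le\Lambda .$$
*Then the formula $S_\ell$ built from $X_1,\dots,X_L$ satisfies (1.2) for all $t\ge1/\Lambda$ and $\epsilon\in(0,1)$.*

### A. Presentation of the error

We use the generator representation of [1, 2]. The formula consists of $\Upsilon=\Upsilon(\ell)$ stages. Each stage runs through the $X_u$ forward or backward, with a common coefficient of absolute value at most one. Write
$$S_\ell(\tau)=e^{\mathrm i\tau Y_J}\cdots e^{\mathrm i\tau Y_1},\qquad J=\Upsilon L,\qquad\mathcal L_j=\mathrm i[Y_j,\cdot].$$
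Define $E_0=0$ and $E_j(\tau)=Y_j+e^{\tau\mathcal L_j}E_{j-1}(\tau)$. Then $S_\ell'=\mathrm iE_JS_\ell$, and
$$S_\ell(\tau)-e^{\mathrm i\tau H}=\mathrm i\int_0^\tau S_\ell(\tau)S_\ell(s)^\dagger\big(E_J(s)-H\big)e^{\mathrm isH}\,ds. \tag{4.1}$$

The coefficient of $\tau^b$ in $E_j$ is
$$E_{j,b}=\sum_{j_0<j_1\le\dots\le j_b\le j}w(j_1,\dots,j_b)\,\mathcal L_{j_b}\cdots\mathcal L_{j_1}Y_{j_0}. \tag{4.2}$$
Here $1/w$ is the product of the factorials of the multiplicities among $j_1,\dots,j_b$. For $b=0$, the sum is over $j_0\le j$. The order condition says that $E_{J,0}=H$ and $E_{J,b}=0$ for $1\le b<\ell$.

We stop the expansion at $m=\ell(2k+1)$. Applying Taylor's theorem at each step of the recursion gives
$$E_J(\tau)-H=\sum_{b=\ell}^{m-1}\tau^bE_{J,b}+\sum_{j=1}^J\sum_{b=0}^{m-1}\tau^b\int_0^\tau\frac{(\tau-s)^{m-b-1}}{(m-b-1)!}\;e^{\tau\mathcal L_J}\cdots e^{\tau\mathcal L_{j+1}}e^{s\mathcal L_j}\,\mathcal L_j^{m-b}E_{j-1,b}\;ds. \tag{4.3}$$

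### B. Bounds on each order

*Proof of Proposition IV.1.* Put $Y(\theta)=\sum_je^{\mathrm i\theta j}Y_j$. Each stage contributes $X(\theta)$ or $X(-\theta)$ times a scalar of modulus at most one, so $\|Y(\theta)\|_{\rm Fock}\le\Upsilon\Lambda$. Each $Y_j$ is a Fourier coefficient of $Y(\theta)$ and obeys the same bound. Theorem I.2 and (2.3) give
$$\|[Y(\theta),O]\|,\ \|[Y_j,O]\|\le Cn^{\eta/4}\Lambda\|O\|,\qquad\|Y(\theta)\|\le Cn^{1+\eta/4}\Lambda \tag{4.4}$$
for all $O$ of degree at most $mk$.

Split (4.2) according to which inequalities among $j_1\le\dots\le j_b$ are equalities. There are at most $2^b$ pieces. On each piece, $w$ is constant and at most one.

A piece is described by $b+1$ constraints. Each requires one of the differences $j_1-j_0,\dots,j_b-j_{b-1},j-j_b$ to lie in an interval of at most $J+1$ integers. The indicator of such an interval is
$$x\mapsto\int_0^{2\pi}e^{\mathrm i\theta x}\varphi(\theta)\,d\theta,\qquad\int_0^{2\pi}|\varphi(\theta)|\,d\theta\le C\ln(2J),$$
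where $\varphi$ is a modulated Dirichlet kernel.

After this substitution, the indices $j_0,\dots,j_b$ are summed independently. Thus $E_{j,b}$ is an integral of commutators
$$[Y(\theta_b),[\dots,[Y(\theta_1),Y(\theta_0)]\dots]]$$
against a complex measure of total variation at most $(C\ln n)^{b+1}$. Set $\bar\Lambda=n^{\eta/2}\Lambda$. By (4.4),
$$\|E_{J,b}\|\le Cn\bar\Lambda^{b+1},\qquad\|\mathcal L_j^{m-b}E_{j-1,b}\|\le Cn\bar\Lambda^{m+1}\qquad(b<m). \tag{4.5}$$

The exponentials in (4.3) preserve norms. If $x:=\bar\Lambda\tau\le n^{-1/\ell}$, then $Jx^{m-\ell}\le\Upsilon$, and so
$$\|E_J(\tau)-H\|\le Cn\bar\Lambda\,(x^\ell+Jx^m)\le Cn\bar\Lambda\,x^\ell. \tag{4.6}$$

The condition on $r$ in (1.2) implies $r\ge C'\bar\Lambda t\,(n\bar\Lambda t/\epsilon)^{1/\ell}$, with $C'$ as large as we wish. In particular, $\bar\Lambda t/r\le n^{-1/\ell}$. Equations (4.1) and (4.6), summed over the $r$ steps, give
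$$\|e^{\mathrm iHt}-S_\ell(t/r)^r\|\le Cn\bar\Lambda t\,(\bar\Lambda t/r)^\ell\le\epsilon .\qquad∎$$

### C. Proof of Theorem I.3

We first pass from a single frequency to all frequencies.

**Lemma IV.2.** *Fix $k$. Let $X(\theta)=\sum_{u=1}^Le^{\mathrm i\theta u}X_u$ be random, with $L\le n^{2k}$, and let $p=\lceil\ln n\rceil$. If $\mathbb E\|X(\theta)\|_{\rm Fock}^p\le B^p$ for every $\theta$, then $\sup_\theta\|X(\theta)\|_{\rm Fock}\le CB$ with probability at least $1-1/(4n)$.*

*Proof.* By Bernstein's inequality for trigonometric polynomials, $\|X(\theta)\|_{\rm Fock}$ is at least half its supremum on an interval of length $1/L$. Integrating over $\theta$ gives
$$\mathbb E\sup_\theta\|X(\theta)\|_{\rm Fock}^p\le2\pi L\,(2B)^p .$$
Apply Markov's inequality. ∎

*Proof of Theorem I.3.* Let $X_u$ be the $u$-th term of $H$. For each $\theta$, Lemma II.6 applies to $X(\theta)$. Lemma IV.2 then gives $\sup_\theta\|X(\theta)\|_{\rm Fock}\le C\sqrt{\ln n}$ with the required probability. Apply Proposition IV.1 with a smaller $\eta$ to absorb the logarithm. ∎

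### D. Proof of Theorem I.1

*Proof.* Let $p=\lceil\ln n\rceil$.

*The random basis flattens the coefficients.* Summing the square of the first inequality in (1.1) over sites gives $\sum_Ih_I^2\le n\Lambda^2$. After the rotation, each coefficient of degree $q$ has the law of
$$h'=\sum_{|I|=q}h_I\det Q_I .$$
Here $Q$ is a uniformly random $n\times q$ matrix with orthonormal columns, and $Q_I$ consists of its rows in $I$.

Realize $Q$ through the QR decomposition $Z=QR$ of a standard Gaussian $n\times q$ matrix. The factors are independent. The diagonal entries of $R$ are independent $\chi$ variables with $n,\dots,n-q+1$ degrees of freedom, so $\mathbb E\det R\ge cn^{q/2}$.

The product $h'\det R=\sum_Ih_I\det Z_I$ is a Gaussian polynomial of degree $q$. Its second moment is $q!\sum_{|I|=q}h_I^2$. Independence and Gaussian hypercontractivity [20, Ch. 3] give
$$(\mathbb E|h'|^p)^{1/p}\le\frac{p^{q/2}\sqrt{q!\,n}\,\Lambda}{\mathbb E\det R}\le Cp^{q/2}\,n^{-(q-1)/2}\Lambda .$$
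By Markov's inequality and a union bound, with probability at least $1-1/(2n)$ all rotated coefficients satisfy
$$|h'_I|\le C(\ln n)^{k/2}\,\Lambda\,n^{-(|I|-1)/2}. \tag{4.7}$$
Fix such a basis, with monomials $\psi'_I$. The Fock norm is unchanged.

*The random order makes the modulations small.* Give each term an independent uniform label $u_I\in\{1,\dots,L\}$, where $L=n^{2k}$. Let $X_u$ be the sum of the terms labeled $u$. With $\mu(\theta)=\mathbb E\,e^{\mathrm i\theta u_I}$,
$$X(\theta)=\mu(\theta)H+\sum_I\big(e^{\mathrm i\theta u_I}-\mu(\theta)\big)h'_I\psi'_I .$$
The first term has Fock norm at most $\Lambda$. The second has independent centered coefficients, bounded by twice the right side of (4.7). Lemmas II.6 and IV.2 give
$$\sup_\theta\|X(\theta)\|_{\rm Fock}\le C(\ln n)^{(k+1)/2}\Lambda \tag{4.8}$$
except with probability $1/(4n)$.

There are at most $n^k$ terms, so their labels are distinct with probability at least $1/2$. Conditioned on this event, the labels induce a uniformly random order, and (4.8) fails with probability at most $1/(2n)$. Unused labels contribute identity factors. The formula built from the $X_u$ is therefore the formula in the theorem. Apply Proposition IV.1 with a smaller $\eta$. ∎

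## V. Random Qubit Hamiltonians

### A. An input that needs $\sqrt n$ steps

A suitable configuration of the other spins can produce a field of order $\sqrt n$ on one qubit. That qubit can then resonate with the product formula.

*Proof of Proposition I.5.* The operators $Z_1,\dots,Z_n$ are conserved. In a joint eigenspace with eigenvalues $z_j$, the problem reduces to the single-qubit Hamiltonian
$$hZ+g_0X,\qquad h=n^{-1/2}\sum_jg_jz_j .$$
With $\tau=1/r$, one step is an ordered product
$$S=\prod_ae^{\mathrm i\tau\alpha_ahZ}e^{\mathrm i\tau\beta_ag_0X},\qquad\sum_a\alpha_a=\sum_a\beta_a=1,$$
whose coefficients depend only on $\ell$.

Fix a small $\zeta>0$. By Dirichlet's approximation theorem, there is an integer $p=p(\ell,\zeta)\ge1$ such that every $p(\alpha_1+\dots+\alpha_a)$ is within $\zeta$ of an integer.

Consider $h_*=2\pi pr$. Move all $Z$ rotations in $S$ to the right, where their product is the identity. Each $X$ is thereby replaced by an operator within $4\pi\zeta$ of $X$. If $\zeta$ is small enough in terms of $\ell$, then
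$$\|S^r-e^{\mathrm ig_0X}\|\le0.01\,|g_0| .$$
The off-diagonal entry of $S^r$ thus has modulus at least $|\sin g_0|-0.01|g_0|$. That of $e^{\mathrm i(h_*Z+g_0X)}$ has modulus at most $|g_0|/h_*\le|g_0|/(2\pi)$. When $0.1\le|g_0|\le2$, an event of probability greater than $0.87$, the difference exceeds $0.028$.

It remains to realize $h_*$ approximately. With probability $1-o(1)$, we have $\sum_{j\ge1}|g_j|\ge n/2$ and $\max_j|g_j|\le\ln n$. Flipping the $z_j$ one at a time then moves $h$ across $[-\sqrt n/2,\sqrt n/2]$ in increments of $o(1)$. For every $r\le\sqrt n/(4\pi p)$, some eigenspace therefore has $h=h_*+o(1)$. Both evolutions are Lipschitz in $h$, with constants independent of $r$, so the error in this eigenspace is at least $0.02$. ∎

### B. Thermal inputs

The Gibbs state depends only weakly on each coupling. We exploit this by Gaussian integration by parts. A similar calculation for annealed SYK averages appears in [9, Lemma C.3].

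*Proof of Theorem I.6.* Use the norm $\|Z\|_*=(\mathbb E\,\mathrm{Tr}[Z^\dagger Z\rho])^{1/2}$. Since $\rho$ commutes with $H$, Eq. (4.1) and a telescoping sum give
$$\|e^{\mathrm iHt}-S_\ell(t/r)^r\|_*\le t\sup_{s\le t/r}\|E_J(s)-H\|_* .$$

Each term of (4.3) involves an operator $WZW^\dagger$. The unitary $W$ is a product of some exponentials from one step, possibly none, for times at most $t/r\le1$. The operator $Z$ has the form
$$Z=\sigma^v\sum_{\gamma_1,\dots,\gamma_v}g_{\gamma_1}\cdots g_{\gamma_v}\,A_{\gamma_1\dots\gamma_v},$$
with $v=b+1$ or $v=m+1$. The operators $A_{\gamma_1\dots\gamma_v}$ are deterministic and have norm at most $C$. They vanish unless the supports of the $P_{\gamma_a}$ form a connected cluster. We claim that
$$\|WZW^\dagger\|_*\le CnB^v. \tag{5.1}$$

By Duhamel's formula and Hölder's inequality, any $a$-fold derivative of $e^{-\beta H}$ in the couplings has trace norm at most $(\beta\sigma)^a\,\mathrm{Tr}\,e^{-\beta H}$. Each coupling occurs in at most $\Upsilon$ factors of $W$. The product and quotient rules then show that every $a$-fold derivative of $\rho'=W^\dagger\rho W$, for $a\le2v$, has trace norm at most $C(B\sigma)^a$.

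Expand $\mathbb E\,\mathrm{Tr}[Z^\dagger Z\rho']$ and integrate its $2v$ explicit Gaussians by parts. The result is a sum over partial pairings. Paired indices coincide, and each unpaired index differentiates $\rho'$.

Consider a pairing with $s$ pairs. It leaves $2v-s$ free indices, which form at most two connected clusters. There are at most $Cn^2\,n^{(k-1)(2v-s)}$ such choices. Each contributes at most
$$C\sigma^{2v}(B\sigma)^{2v-2s}=CB^{2v-2s}\,n^{-(k-1)(2v-s)} .$$
The total is at most $Cn^2B^{2v}$, which proves (5.1).

Equation (5.1) replaces (4.5), with $\bar\Lambda=B$. Since $J=O(n^k)$, we obtain (4.6) in the norm $\|\cdot\|_*$. The stated choice of $r$ makes the total error at most $\epsilon$. ∎

## VI. Optimality: a Counting Lower Bound

The counting argument of [2] separates Hamiltonians but does not separate their exponentials. The difficulty is that $\|H\|t$ is large even at constant $t$. We therefore track the evolution of single-site operators, for which a short-time expansion is accurate on average.

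*Proof of Theorem I.4.* Let $A_a$ run over the $n$ Majoranas or the $3n$ single-qubit Pauli operators. For an operator $W$ and a coupling vector $g\in\mathbb R^\Gamma$, define
$$\Phi(W)=(WA_aW^\dagger-A_a)_a,\qquad\mathcal Dg=(\mathrm i[H,A_a])_a .$$
We view both in the real Hilbert space with squared norm $\sum_a\|\cdot\|_{\bar2}^2$.

*The short-time expansion.* Each $P_\gamma$ fails to commute with exactly $\nu$ of the $A_a$, where $\nu=k$ for fermions and $\nu=2k$ for qubits. Orthogonality of monomials gives
$$\|\mathcal Dg\|^2=4\nu\sigma^2|g|^2 ,$$
so $\mathcal D$ is a multiple of an isometry.

A monomial of bounded degree fails to commute with only $O(n^{k-1})$ terms. The Gaussian fourth-moment formula therefore gives
$$\mathbb E\,\|[H,[H,A_a]]\|_{\bar2}^2\le\sigma^4\Big(\Big\|\sum_\gamma[P_\gamma,[P_\gamma,A_a]]\Big\|_{\bar2}^2+2\sum_{\gamma,\gamma'}\|[P_{\gamma'},[P_\gamma,A_a]]\|_{\bar2}^2\Big)\le C .$$
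Apply Markov's inequality to the sum over $a$, and note that $|g|^2\ge\Gamma/2$ with probability $1-o(1)$. By Taylor's theorem, with probability at least $1-\delta/2$,
$$\|\mathcal Dg\|\ge c_1\sqrt n,\qquad\|\Phi(e^{\mathrm iHs})-s\,\mathcal Dg\|\le C_1s^2\sqrt n\quad\text{for all }s. \tag{6.1}$$

*A net of circuits.* Let $G=\lfloor cn^k/\ln(n/\epsilon)\rfloor$. Call a time $t$ *easy* if some circuit with at most $G$ gates $\epsilon$-approximates $e^{\mathrm iHt}$. Such a circuit touches at most $2G$ ancillas.

Enumerate the gate positions and discretize each gate to precision $\epsilon/(G+1)$. This gives a fixed set $\mathcal N$ of contractions that approximates every block $\langle0|V|0\rangle$ within $\epsilon$ in the spectral norm, with
$$\ln|\mathcal N|\le CG\ln(n/\epsilon).$$

*Two easy times reveal the couplings.* Suppose that (6.1) holds and that two easy times differ by $s\in[\epsilon/c,c]$. Then some $W=V'V^\dagger$ with $V,V'\in\mathcal N$ satisfies $\|W-e^{\mathrm iHs}\|_{\bar2}\le4\epsilon$. For small enough $c$,
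$$\|\Phi(W)-s\,\mathcal Dg\|\le8\epsilon\sqrt{3n}+C_1s^2\sqrt n\le\tfrac12s\|\mathcal Dg\| .$$
Write the orthogonal projection of $\Phi(W)$ onto the range of $\mathcal D$ as $\mathcal Dy_W$. Then $|y_W-sg|\le s|g|/2$. Hence $y_W\ne0$, and the angle between $g$ and $y_W$ is at most $\pi/6$.

The vector $y_W$ depends only on $W$, while the direction of $g$ is uniform on the sphere. A spherical cap of angular radius $\pi/6$ in $\mathbb R^\Gamma$ has measure at most $e^{-3\Gamma/8}$. By a union bound, the probability that such a $W$ exists is at most
$$|\mathcal N|^2e^{-3\Gamma/8}\le\delta/2 ,$$
for small $c$ and large $n$, because $\Gamma=\Theta(n^k)$.

Thus, with probability at least $1-\delta$, no two easy times differ by an amount in $[\epsilon/c,c]$. Since $t=0$ is easy, no time in that interval is easy. Moreover, the easy times in any interval of length $c$ lie in a subinterval of length $\epsilon/c$. Covering a unit interval by at most $2/c$ intervals of length $c$ completes the proof. ∎
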